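# Global Optimality of Linear Structured Controllers for Weakly Coupled LQG Systems: A Frequency-Domain Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized and distributed $H_2$ controllers can be computed from frequency-domain data by iterated convex optimization. The result is local, and a nonlinear controller with the same information may do better. This paper considers stable, strictly proper discrete-time plants with Gaussian disturbances, noisy sensors and an average quadratic cost. A frequency-domain matrix inequality is shown to certify that a stationary point of the linear design problem is optimal among all nonlinear, time-varying and randomized controllers with the same information and mean-square bounded inputs. If the control penalty is nonsingular, such a point exists whenever the plant is within an explicit distance of a partially nested plant. For fully decentralized networks built from finitely many types of standard LQG subsystems, possibly unstable, the admissible coupling is independent of the size of the network. Under the same coupling bound, a constrained form of the convex-concave iteration of Karimi and Kammer converges geometrically to the optimal cost, up to an error that vanishes as the controller order grows. An example shows that the coupling accepted by the test cannot be enlarged by any constant factor.

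## 1 Introduction

A measured frequency response can be turned into a multivariable controller without identifying a parametric model. In Karimi and Kammer (2017), the controller is written as $XY^{-1}$ with a centralized, decentralized or distributed structure, and an $H_2$ or $H_\infty$ criterion is reduced through a sequence of linear matrix inequalities (LMIs). The limit of increasing order is studied in Schuchert and Karimi (2023), and related iterative methods are given in Schuchert et al. (2024) and Spin et al. (2026). For a structured controller, two questions remain when such an iteration stops: whether another linear controller is better, and whether a nonlinear one is.

The second question arises because one agent can use its input to send information to another through the plant. Nonlinear controllers can then outperform all linear ones, even in a linear quadratic Gaussian (LQG) problem (Witsenhausen, 1968). Linear controllers are known to be optimal for static teams (Radner, 1962), for partially nested information (Ho and Chu, 1972), and for certain two-stage problems whose cost contains no product of the two decisions (Bansal and Başar, 1987). Among linear controllers, the set of Youla parameters is convex exactly under quadratic invariance (Rotkowitz and Lall, 2006; Lessard and Lall, 2016). These conditions require certain terms to be exactly zero, which noisy data cannot confirm.

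The closest results outside these classes are approximate or restricted to linear controllers. For two weakly coupled agents, approximations of every order in the coupling are constructed in Srikant and Başar (1992). For Witsenhausen's problem, affine laws are asymptotically optimal in the weak-signal limit (Wu and Verdú, 2011), and information-theoretic bounds give the optimal cost within a constant factor (Grover et al., 2013). Finite-horizon problems beyond quadratic invariance, in which every stationary point is the best linear controller, are identified in Furieri and Kamgarpour (2019).

In this paper, the *exact* optimality of a linear time-invariant (LTI) controller is shown to survive a violation of partial nestedness, for plants with noisy sensors and a nonsingular control penalty. Theorem 1 gives a frequency-domain test for optimality among nonlinear controllers. Theorem 2 shows that the test succeeds in an explicit neighbourhood of every stable, partially nested plant. Theorem 3 makes this neighbourhood independent of the number of subsystems for a class of decentralized networks. Theorem 4 shows that the convex-concave iteration, with two added convex constraints, approaches this optimum. No earlier proof of exact linear optimality on such an open set of infinite-horizon problems is known to the author.

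The results concern a single model and Gaussian noise. The optimal controller may have infinite order, and the constants in Theorem 2 are conservative. Frequency-domain constraints are imposed at all frequencies, and the effect of gridding is not analysed.

## 2 Preliminaries

Let $\mathcal W$ be the set of series $A(z)=\sum_{k\in\mathbb Z}A_kz^{-k}$ with real matrix coefficients and
$$\|A\|_{\mathcal W}=\sum_k\|A_k\|<\infty ,$$
where $\|\cdot\|$ is the spectral norm. This norm is submultiplicative and bounds $\|A\|_\infty$. The adjoint is $A^*(z)=A(z^{-1})^T$. The symbol $\int$ denotes the mean over the unit circle, so that $\|A\|_2^2=\int\operatorname{tr}A^*A$.

An element of $\mathcal W$ is *stable* if $A_k=0$ for $k<0$, and *strictly proper* if also $A_0=0$. By Wiener's lemma, $I+A$ has a stable inverse if $A$ is stable and $\|A\|_\infty<1$.

### 2.1 Plant and controller structure

The plant is at rest before $t=0$ and is described by
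$$e=G_{11}w+G_{12}u,\qquad y=G_{21}w-Gu. \tag{1}$$
Here $u(t)\in\mathbb R^m$ is the input, $y(t)\in\mathbb R^n$ is the measurement, and $w(0),w(1),\dots$ are independent standard Gaussian vectors. The following assumptions are used.

- **A1.** The four transfer matrices are stable and $G$ is strictly proper.
- **A2.** $G_{21}$ has a stable right inverse $G_{21}^\dagger$.
- **A3.** $G_{12}$ has full column rank on the unit circle.

A2 holds, for example, when every sensor has its own white noise. The mixed sensitivity problem corresponds to $G_{21}=I$ and $e=(W_1y,W_2u)$. Unstable subsystems are treated in Section 4.3.

The input is split among $r$ agents as $u=(u_1,\dots,u_r)$. Agent $a$ receives the scalar measurement $y_b$ with delay $\tau_{ab}\in\{0,1,\dots,\infty\}$, and at least one delay is finite. A *strategy* $f$ is a family of Borel maps
$$u_a(t)=f_{a,t}\big(\vartheta,\ \{y_b(s):0\le s\le t-\tau_{ab},\ 1\le b\le n\}\big), \tag{2}$$
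where $\vartheta$ is a shared random variable independent of $w$. It is *admissible* if $\sup_t\mathbb E|u(t)|^2<\infty$. Its cost is
$$J(f)=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E|e(t)|^2 .$$

Let $\mathcal Q$ be the set of stable $m\times n$ matrices whose block $(a,b)$ has zero coefficients at all lags $k<\tau_{ab}$. The projection $\Pi:\mathcal W\to\mathcal Q$ sets these coefficients to zero.

Let $E_a$ be the diagonal 0–1 matrix that keeps the inputs of agent $a$. Let $D_a$ be the one that keeps the sensors with $\tau_{ab}<\infty$. The largest number of agents that receive the same sensor is denoted by $\nu$, so $\sum_aD_a\le\nu I$. The structure is *decentralized* if each sensor is received by exactly one agent, without delay. In that case $\nu=1$.

### 2.2 Nested part and coupling

A stable, strictly proper $G_0$ is called *nested* if
$$\tau_{ab'}\le\tau_{ab}+k+\tau_{cb'}\qquad\text{for all }a,b' \tag{3}$$
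whenever the coefficient of $z^{-k}$ in its block $(b,c)$ is nonzero. This is partial nestedness, written in the form used for quadratic invariance by Rotkowitz et al. (2010). The zero plant is always nested. Block-diagonal plants are nested for the decentralized structure.

Fix a nested $G_0$ and define the *coupling* $\Delta=G-G_0$ and the signal
$$\eta=y+G_0u=G_{21}w-\Delta u. \tag{4}$$
The next lemma is the reduction of Ho and Chu (1972), applied to the nested part only.

**Lemma 1.** *Replacing $y$ by $\eta$ in (2) does not change the set of input processes that can be generated.*

**Proof:** Use induction on $t$. For $s\le t-\tau_{ab}$, the difference $\eta_b(s)-y_b(s)$ is a combination of inputs $u_c(s-k)$ with $k\ge1$ for which (3) holds. By the induction hypothesis, each of them is a Borel function of $\vartheta$ and of the samples $\eta_{b'}(s')$ with
$$s'\le s-k-\tau_{cb'}\le t-\tau_{ab'} .$$
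Hence the arguments of $f_{a,t}$ are functions of $\vartheta$ and of the corresponding samples of $\eta$. The converse follows by exchanging $y$ and $\eta$. ∎

A matrix $Q\in\mathcal Q$ is called *stabilizing* if $S=(I+\Delta Q)^{-1}$ is stable. The law $u=Q\eta$ is then an admissible strategy. It is the LTI controller
$$K=XY^{-1},\qquad X=Q,\qquad Y=I-G_0Q .$$
Its closed-loop transfer matrices are
$$C=SG_{21},\qquad B=G_{12}(I+Q\Delta)^{-1},\qquad T=G_{11}+G_{12}QC,$$
and its cost is $J(Q)=\|T\|_2^2$. Under A2, $C^\dagger=G_{21}^\dagger S^{-1}$ is a stable right inverse of $C$.

The derivative of $T$ in a direction $Q'$ is $BQ'C$. Thus $Q$ is a *stationary point* of the linear design problem exactly when
$$\Pi(B^*TC^*)=0. \tag{5}$$

## 3 Performance of Nonlinear Controllers

In this section, an arbitrary admissible strategy is compared with a fixed stabilizing $Q$. Its deviation $d=u-Q\eta$ is bounded in mean square, and (1) and (4) give
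$$e=Tw+Bd,\qquad \eta=Cw-S\Delta d. \tag{6}$$
By Lemma 1, $d_a(t)$ is a Borel function of $\vartheta$ and of the samples $\eta_b(s)$, $0\le s\le t-\tau_{ab}$.

For random sequences on $\mathbb Z$, write $\langle x,x'\rangle=\mathbb E\sum_tx(t)^Tx'(t)$ and $\|x\|^2=\langle x,x\rangle$. Let $x^N$ equal $x$ for $0\le t<N$ and zero elsewhere. If $A\in\mathcal W$ and $x$ is bounded in mean square, then
$$\|Ax^N-(Ax)^N\|=o(\sqrt N). \tag{7}$$
Indeed, the term $A_kz^{-k}$ affects at most $2\min(|k|,N)$ samples of the difference. The norm is therefore at most a constant times $\sum_k\|A_k\|\sqrt{\min(|k|,N)}$, and dominated convergence applies.

### 3.1 A Gaussian inequality

**Definition 1.** Let $\mathcal H$ be a finite-dimensional Euclidean space. A map $x\mapsto x+\sum_{t=0}^{N-1}\varphi_t(x)$ is a *shear* if there are subspaces $\mathcal V_0\subset\dots\subset\mathcal V_{N-1}$ such that each $\varphi_t$ is a Borel function of the orthogonal projection of $x$ on $\mathcal V_t$ and takes its values in $\mathcal V_t^\perp$.

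**Lemma 2.** *Let $\xi$ be a standard Gaussian vector in $\mathcal H$. Let $\Theta$ be a composition of shears, possibly for different chains of subspaces. Then $\mathbb E|\Theta(\xi)|^2\ge\mathbb E|\xi|^2$.*

**Proof:** In an orthonormal basis adapted to its chain, a shear adds to each coordinate a function of the preceding ones. It preserves Lebesgue measure by Fubini's theorem, and hence so does $\Theta$. Therefore
$$\mathbb E\exp\tfrac12\big(|\xi|^2-|\Theta(\xi)|^2\big)=(2\pi)^{-\dim\mathcal H/2}\int_{\mathcal H}\exp\big(-\tfrac12|\Theta(x)|^2\big)\,dx=1 .$$
Jensen's inequality completes the proof. ∎

For one shear, the last identity is the discrete Girsanov formula. Changes of measure of this kind underlie the static reduction of Witsenhausen (1988), and triangular maps and drifts are classical tools for Gaussian entropy inequalities (Talagrand, 1996; Lehec, 2013). The step taken here is to compose two shears. The first follows physical time, and the second follows the information of one agent.

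### 3.2 A quadratic constraint satisfied by every strategy

Consider a matrix $\Psi\in\mathcal W$, not necessarily stable, and stable, strictly proper matrices $H_1,\dots,H_r$ such that
$$\Pi(\Psi C^*)=0,\qquad D_a(CH_a-S\Delta)=0\quad(a=1,\dots,r). \tag{8}$$
The first condition says that, in the steady state of the linear loop, no agent can predict its own part of $\Psi w$. The second says that agent $a$ sees the deviations exactly as it would see a shift $-H_ad$ of the noise. One possible choice is $H_a=C^\dagger D_aS\Delta$.

**Lemma 3.** *Assume A1, A2 and (8). For every admissible strategy, every agent $a$ and every $\lambda>0$,*
$$2\langle\Psi w^N,E_ad^N\rangle\ \ge\ -\lambda^{-1}\big\|(H_a-\lambda\Psi^*E_a)d^N\big\|^2-o(N). \tag{9}$$

**Proof:** Let $w^-$ be standard white Gaussian noise on $t<0$, independent of $(w,\vartheta)$, and set $\bar w=w^-+w$. Let $h_0$ be $C^\dagger$ applied to the restriction of $Cw^-$ to $t\ge0$. Then $h_0$ vanishes for $t<0$, depends only on $w^-$, and satisfies $Cw=C(\bar w-h_0)$ for $t\ge0$. Define
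$$h=(h_0+H_ad)^N,\qquad v=\Psi^*E_ad^N .$$
By (6), (8) and the causality of $C$,
$$D_a\eta(s)=D_a\big[C(\bar w-h)\big](s),\qquad 0\le s<N. \tag{10}$$

Fix a value of $\vartheta$ for which $d(0),\dots,d(N-1)$ have finite second moments. Almost every value has this property.

Consider the components of $w(t)$, $h_0(t)$, $(C\bar w)(t)$ and $(\Psi\bar w)(t)$ for $0\le t<N$. Each has the form $\sum_sc(s)^T\bar w(s)$ for a deterministic sequence $c\in\ell_2(\mathbb Z)$, called its representer. The inner product $(c,c')$ of two representers is the covariance of the two variables. Let $\mathcal H$ be the span of these finitely many representers. There is a standard Gaussian vector $\xi$ in $\mathcal H$ with
$$(c,\xi)=\sum_sc(s)^T\bar w(s)\qquad\text{for all }c\in\mathcal H .$$
Both $h$ and $v$ take their values in $\mathcal H$.

*First shear.* Let $\mathcal V_t$ consist of the elements of $\mathcal H$ supported on times before $t$. Since $H_a$ is strictly proper, $h(t)$ is a function of $h_0(t)$ and $w(0),\dots,w(t-1)$, whose representers lie in $\mathcal V_t$. A sequence supported at time $t$ is orthogonal to $\mathcal V_t$. Hence $\xi\mapsto\xi'=\xi-h$ is a shear. Moreover,
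$$\mathbb E(h,\xi)=\sum_{t=0}^{N-1}\mathbb E\,h(t)^Tw(t)=0. \tag{11}$$

*Second shear.* Let $\mathcal V'_t$ be spanned by the representers of $(C\bar w)_b(s)$ with $0\le s\le t-\tau_{ab}$. These subspaces increase with $t$. By (10), the inner product of such a representer with $\xi'$ is $\eta_b(s)$. Thus $d_a(t)$ is a Borel function of the projection of $\xi'$ on $\mathcal V'_t$.

Write $v=\sum_t\psi_td_a(t)$, where the columns of $\psi_t$ are the representers of $(\Psi\bar w)_a(t)$. The covariance of $(\Psi\bar w)_a(t)$ and $(C\bar w)_b(s)$ is the coefficient of $z^{-(t-s)}$ in block $(a,b)$ of $\Psi C^*$. By (8), it vanishes when $t-s\ge\tau_{ab}$. The columns of $\psi_t$ are therefore orthogonal to $\mathcal V'_t$, and $\xi'\mapsto\xi'+\lambda v$ is a shear.

Lemma 2 gives $\mathbb E|\xi-h+\lambda v|^2\ge\mathbb E|\xi|^2$. Expanding the square, using (11) and averaging over $\vartheta$, we obtain
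$$2\lambda\big\langle(\Psi\bar w)^N,E_ad^N\big\rangle\ge-\|h-\lambda v\|^2. \tag{12}$$

By (7), $(\Psi\bar w)^N$ and $(H_ad)^N$ differ from $\Psi w^N$ and $H_ad^N$ by $o(\sqrt N)$. Since $(w^-)^N=0$, two applications of (7) give $\|h_0^N\|=o(\sqrt N)$. All sequences in (12) have norm $O(\sqrt N)$, so (9) follows. ∎

### 3.3 Optimality test

For scalars $\lambda_1,\dots,\lambda_r>0$, define on the unit circle
$$R_a=H_a-\lambda_a\Psi^*E_a,\qquad M=B^*B-\sum_{a=1}^r\lambda_a^{-1}R_a^*R_a. \tag{13}$$

**Theorem 1.** *Assume A1 and A2. Let $Q\in\mathcal Q$ be stabilizing and let $\Psi,H_a$ satisfy (8). Suppose that $M\ge\mu I$ at all frequencies, with $\mu>0$. Then every admissible strategy satisfies*
$$J(f)\ \ge\ J(Q)-\int\operatorname{tr}\big[(B^*T-\Psi)^*M^{-1}(B^*T-\Psi)\big]. \tag{14}$$
*If $Q$ is a stationary point and the hypotheses hold with $\Psi=B^*T$, then*
$$J(f)\ \ge\ J(Q)+\mu\,\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\big|u(t)-(Q\eta)(t)\big|^2, \tag{15}$$
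*so the LTI controller defined by $Q$ is optimal among all admissible strategies.*

**Proof:** By (6) and (7),
$$\|e^N\|^2=N\|T\|_2^2+2\langle B^*Tw^N,d^N\rangle+\|Bd^N\|^2+o(N).$$
Set $\Phi=B^*T-\Psi$. Summing (9) over the agents and using $\sum_aE_a=I$ gives
$$\|e^N\|^2\ge NJ(Q)+2\langle\Phi w^N,d^N\rangle+\langle d^N,Md^N\rangle-o(N).$$
For $\Phi=0$, this proves (15). In general, completing the square bounds the two inner products from below by
$$-\langle\Phi w^N,M^{-1}\Phi w^N\rangle=-N\int\operatorname{tr}\Phi^*M^{-1}\Phi ,$$
which proves (14). ∎

**Corollary 1.** *Assume A1 and A2. A stabilizing stationary point satisfies (15) if*
$$\mu:=\min_\omega\sigma_{\min}\big(B(e^{j\omega})\big)^2-4\sqrt\nu\,\|C^\dagger\|_\infty\,\|S\Delta\|_\infty\,\|B^*T\|_\infty>0. \tag{16}$$

**Proof:** Take $\Psi=B^*T$, $H_a=C^\dagger D_aS\Delta$ and $\lambda_a=\lambda$. Put $c_1=\sqrt\nu\,\|C^\dagger\|_\infty\|S\Delta\|_\infty$ and $c_2=\|\Psi\|_\infty$. At every frequency and for every vector $x$,
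$$\sum_a|H_ax|^2\le c_1^2|x|^2,\qquad \sum_a|\Psi^*E_ax|^2\le c_2^2|x|^2 .$$
Hence the sum in (13) is at most $\lambda^{-1}(c_1+\lambda c_2)^2I$. The infimum of this factor over $\lambda>0$ is $4c_1c_2$. So (15) holds with every positive constant below $\mu$, and therefore with $\mu$. ∎

**Remark 1:** Inequality (16) is a small-gain condition. Its second term bounds what the agents can gain by sending information through $\Delta$, and its first term bounds from below what they pay for it. Both are quadratic in the deviation, so a sufficiently weak coupling gives no advantage at all to nonlinear strategies.

## 4 Optimal Controller Design

Theorem 1 tests a given controller. This section shows that a controller passing the test exists when the coupling is small.

### 4.1 The nested problem

For $\Delta=0$, condition (5) is a linear equation involving the operator
$$\mathcal L(Q)=G_{12}^*G_{12}\,Q\,G_{21}G_{21}^* .$$
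The following factorization theorem is used (Gohberg and Krein, 1960). A matrix function with absolutely summable Fourier coefficients that is positive definite on the unit circle equals $W^*W$, where $W$ and $W^{-1}$ are causal with absolutely summable coefficients. The same holds with the factors in the opposite order.

**Lemma 4.** *Assume A1–A3.*

1. *For each $m\times n$ matrix $A\in\mathcal W$, the equation $\Pi\mathcal L(Q)=\Pi A$ has a unique solution $Q=\mathcal T(A)\in\mathcal Q$. The norm $\kappa$ of $\mathcal T$ with respect to $\|\cdot\|_{\mathcal W}$ is finite.*
2. *If other data satisfying A1–A3 give an operator $\mathcal L'$ with $\|\mathcal L'-\mathcal L\|\le1/(2\kappa)$, then $\kappa'\le2\kappa$.*
3. *Suppose that the structure is decentralized, and that $G_{12}^*G_{12}=W_u^*W_u$ and $G_{21}G_{21}^*=W_yW_y^*$ with $W_u^{\pm1},W_y^{\pm1}$ stable and block diagonal. Then $\kappa\le\|W_u^{-1}\|_{\mathcal W}^2\|W_y^{-1}\|_{\mathcal W}^2$.*

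**Proof:** Write each entry of $Q$ that may be nonzero as its prescribed delay times a free stable function. This gives $\operatorname{vec}Q=Zq$, where $q$ is any stable vector and $Z^*Z=I$. The equation becomes a Toeplitz equation in $q$ with symbol
$$Z^*\big[(G_{21}G_{21}^*)^T\otimes G_{12}^*G_{12}\big]Z .$$
This symbol is positive definite by A2 and A3, so it equals $W^*W$. The Toeplitz operator then has the bounded inverse $b\mapsto W^{-1}[W^{-*}b]_+$, where $[\cdot]_+$ keeps the lags $k\ge0$. This proves Part 1.

The solution of the perturbed equation satisfies $Q=\mathcal T(A-(\mathcal L'-\mathcal L)Q)$, which proves Part 2.

In Part 3, the map $A\mapsto W_u^*AW_y^*$ preserves the kernel of $\Pi$. Hence
$$\mathcal T(A)=W_u^{-1}\,\Pi\big(W_u^{-*}AW_y^{-*}\big)\,W_y^{-1}.$$
The bound follows because taking the block-diagonal part of a matrix does not increase its spectral norm. ∎

### 4.2 Weakly coupled plants

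Scale $e$ and $y$ so that $G_{11}$, $G_{12}$ and $G_{21}$ have $\mathcal W$-norm at most one. Define
$$\alpha=\|G_{21}^\dagger\|_\infty,\qquad\beta=\min_\omega\sigma_{\min}\big(G_{12}(e^{j\omega})\big).$$
With this scaling, $\alpha\ge1$, $\beta\le1$ and $\kappa\ge1$.

**Theorem 2.** *Assume A1–A3 and the scaling above. Let $G=G_0+\Delta$ with $G_0$ nested and*
$$\varepsilon:=\|\Delta\|_{\mathcal W}\ \le\ \frac1{36\kappa}\min\Big\{\frac1\kappa,\ \frac{\beta^2}{\alpha\sqrt\nu}\Big\}. \tag{17}$$
*Then there is a stabilizing $Q_\star\in\mathcal Q$ with $\|Q_\star\|_{\mathcal W}\le2\kappa$ for which (15) holds with $\mu=0.4\beta^2$. In particular, the LTI controller $K_\star=Q_\star(I-G_0Q_\star)^{-1}$ is optimal among all admissible strategies.*

**Proof:** A stationary point is constructed first. Let $\|Q\|_{\mathcal W}\le2\kappa$ and put
$$x=2\kappa\varepsilon\le\tfrac1{18},\qquad\sigma=(1-x)^{-1}\le\tfrac{18}{17}.$$
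Then $S$ and $\tilde S=(I+Q\Delta)^{-1}$ are stable with $\mathcal W$-norm at most $\sigma$. Their inverses have norm at most $19/18$. With $\Phi_0=G_{12}^*G_{11}G_{21}^*$, define $\mathcal N$ by
$$B^*TC^*=\tilde S^*\big[\Phi_0+\mathcal L(QS)\big]S^*=\Phi_0+\mathcal L(Q)+\mathcal N(Q).$$

Expand $S$ and $\tilde S$ in Neumann series. The part of $\mathcal N$ of degree $j$ in $Q$ is then given by a real $j$-linear map, whose norm is at most the coefficient of $q^j$ in
$$(1-\varepsilon q)^{-2}+q(1-\varepsilon q)^{-3}-1-q .$$
Thus $\mathcal N(0)=0$, and the Lipschitz constant of $\mathcal N$ on the ball of radius $2\kappa$ is at most the derivative of this function at $q=2\kappa$. Since $2\varepsilon\le x$ and $\sigma^3-1\le3x\sigma^4$, this derivative satisfies
$$2\varepsilon\sigma^3+(\sigma^3-1)+3x\sigma^4\le7x\sigma^4\le9x\le\frac1{2\kappa}.$$

The map $Q\mapsto-\mathcal T(\Phi_0+\mathcal N(Q))$ therefore has Lipschitz constant at most $1/2$. Its value at zero has norm at most $\kappa$, so it maps the ball into itself. Its fixed point $Q_\star$ satisfies (5).

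It remains to verify (16). At $Q_\star$,
$$\|T\|_\infty\le3\kappa\sigma,\quad \|B\|_\infty\le\sigma,\quad \|S\Delta\|_\infty\le\sigma\varepsilon,\quad \|C^\dagger\|_\infty\le\tfrac{19}{18}\alpha, \tag{18}$$
and $\sigma_{\min}(B)\ge\frac{18}{19}\beta$. By (17), the quantity in (16) is at least
$$\Big(\frac{18}{19}\Big)^2\beta^2-\frac{19}{18}\,\sigma^3\cdot12\kappa\alpha\sqrt\nu\,\varepsilon\ \ge\ (0.89-0.42)\beta^2>0.4\beta^2 .$$
Corollary 1 completes the proof. ∎

Only the map from $u$ to $y$ has to be close to a nested one. The cost and the disturbances may couple the agents strongly.

**Corollary 2.** *Consider a plant satisfying A1–A3 with $G$ nested, scaled so that $G_{11},G_{12},G_{21}$ have $\mathcal W$-norm at most $1/2$. There is $\delta>0$, depending only on upper bounds for $\alpha$, $1/\beta$, $\kappa$ and $\nu$, with the following property. Every plant satisfying A1 whose four transfer matrices are within $\delta$ of the given ones in $\|\cdot\|_{\mathcal W}$ has an optimal controller that is LTI.*

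**Proof:** Denote the perturbed data by primes and take $\delta<\min\{1/2,\beta,1/\alpha\}$. Then $\beta'\ge\beta-\delta$ and $\|\mathcal L'-\mathcal L\|\le4\delta$. The matrix $G_{21}^\dagger(G_{21}'G_{21}^\dagger)^{-1}$ is a stable right inverse of $G_{21}'$, so $\alpha'\le\alpha/(1-\alpha\delta)$. By Part 2 of Lemma 4, condition (17) holds with $G_0=G$ once $\delta$ is small enough. ∎

**Remark 2:** Partial nestedness is destroyed by arbitrarily small errors in the data. By Corollary 2, the optimality of a linear controller is not.

### 4.3 Networks of arbitrary size

Consider $r$ subsystems with zero initial state,
$$x_a(t+1)=\mathsf A_ax_a(t)+\mathsf B_au_a(t)+\sum_{c=1}^r\mathsf E_{ac}x_c(t)+w_a^{p}(t),\qquad y_a(t)=\mathsf C_ax_a(t)+w_a^{s}(t).$$
In this subsection $y_a$ is the vector of sensors of agent $a$, and the structure is decentralized. The noise is $(w_a^p,w_a^s)=\Sigma_aw_a$ and the performance output is $e_a=\mathsf W_a(x_a,u_a)$. The *type* of a subsystem is $(\mathsf A_a,\mathsf B_a,\mathsf C_a,\Sigma_a,\mathsf W_a)$.

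**Theorem 3.** *Fix a finite list of types, each with $(\mathsf A_a,\mathsf B_a)$ stabilizable, $(\mathsf C_a,\mathsf A_a)$ detectable and $\Sigma_a,\mathsf W_a$ invertible. There is $\varepsilon_0>0$, depending only on the list, with the following property. In every network of these types, of any size, with $\|\mathsf E\|\le\varepsilon_0$, a decentralized LTI controller is optimal among all decentralized strategies that keep $x$ and $u$ bounded in mean square.*

**Proof:** For each type, choose gains such that $\mathsf A_a+\mathsf B_a\mathsf F_a$ and $\mathsf A_a-\mathsf L_a\mathsf C_a$ are Schur stable. Symbols without an index denote the block-diagonal matrices. Let each agent run its part of
$$\hat x(t+1)=\mathsf A\hat x+\mathsf Bu+\mathsf Ly',\qquad y'=y-\mathsf C\hat x,\qquad u=\mathsf F\hat x+u',\qquad \hat x(0)=0 .$$
This change of signals is local, causal and causally invertible. Decentralized strategies from $y$ to $u$ therefore correspond to decentralized strategies from $y'$ to $u'$. With $\tilde x=x-\hat x$,
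$$\begin{aligned}x(t+1)&=(\mathsf A+\mathsf{BF})x-\mathsf{BF}\tilde x+\mathsf Ex+\mathsf Bu'+w^p,\\ \tilde x(t+1)&=(\mathsf A-\mathsf{LC})\tilde x+\mathsf Ex+w^p-\mathsf Lw^s,\\ y'&=\mathsf C\tilde x+w^s .\end{aligned}$$

For $\mathsf E=0$, the plant from $(w,u')$ to $(e,y')$ is stable and block diagonal, with $G=0$. It satisfies A2 and A3, because
$$G_{21}\,\Sigma^{-1}\begin{bmatrix}\mathsf L\\ I\end{bmatrix}=I,\qquad \begin{bmatrix}-\mathsf F&I\end{bmatrix}\mathsf W^{-1}G_{12}=I .$$
The $\mathcal W$-norm of a block-diagonal matrix is at most the sum of the norms of its distinct blocks. Hence the scaling in Corollary 2 and the bounds on $\alpha$ and $1/\beta$ can be chosen independently of $r$. The same holds for $\kappa$, by Part 3 of Lemma 4. Since $\nu=1$, the number $\delta$ in Corollary 2 depends only on the list.

The resolvent of the uncoupled state matrix also has $\mathcal W$-norm bounded independently of $r$. The coupling changes that matrix by at most $\sqrt2\|\mathsf E\|$. By a Neumann series, the coupled system is stable for small $\|\mathsf E\|$, and its four transfer matrices change by $O(\|\mathsf E\|)$, uniformly in $r$. Corollary 2 therefore applies.

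Finally, if $x$ and $u$ are bounded in mean square, then so are $\tilde x$ and $u'$. The converse follows from the stability of the coupled system. The two classes of admissible strategies thus coincide. ∎

## 5 Implementation Issues

### 5.1 Iterative algorithm

Under (17), the optimal cost can be approached by the $H_2$ iteration of Karimi and Kammer (2017), written for a generalized plant as in Schuchert et al. (2024). Two convex constraints are added:
$$Y=I-G_0X,\qquad\|X\|_\infty\le2\kappa .$$
They imply $\|\Delta X\|_\infty<1$, so no other stability constraint is needed. Let $\mathcal X_p$ be the set of $X\in\mathcal Q$ that satisfy the norm bound and are polynomials in $z^{-1}$ of degree at most $p$.

At each frequency, define
$$V=(G_{21}G_{21}^*)^{1/2},\quad U=V^{-1}G_{21},\quad P=V^{-1}(Y+GX),\quad F=G_{11}U^*P+G_{12}X .$$
Both $P$ and $F$ are affine in $X$. Since $UU^*=I$ and $TU^*=FP^{-1}$,
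$$J(X)=J_0+\|FP^{-1}\|_2^2,\qquad J_0=\|G_{11}(I-U^*U)\|_2^2 .$$
Let $P_c$ correspond to the current controller $X_c$. One iteration solves
$$\min_{X\in\mathcal X_p,\ \Gamma}\ \int\operatorname{tr}\Gamma\qquad\text{subject to}\qquad\begin{bmatrix}\Gamma&F\\ F^*&P^*P_c+P_c^*P-P_c^*P_c\end{bmatrix}\ge0\quad\forall\omega. \tag{19}$$

**Theorem 4.** *Under the hypotheses of Theorem 2, let $J_\star$ be the minimal cost over all admissible strategies, and let $\theta=(6\kappa\alpha\varepsilon/\beta)^2\le1/36$. There are numbers $\delta_p\to0$ such that, from every $X_0\in\mathcal X_p$, the iterates of (19) are stabilizing and satisfy*
$$0\le J(X_k)-J_\star\le\theta^k\big(J(X_0)-J_\star\big)+\frac{\delta_p}{1-\theta}.$$

**Proof:** Let $X,X_c\in\mathcal Q$ satisfy the norm bound, and let $\hat J(X,X_c)$ be $J_0$ plus the minimum in (19) over $\Gamma$ alone. The lower right block in (19) equals $P^*(I-\Xi^*\Xi)P$, where
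$$\Xi=(P-P_c)P^{-1}=V^{-1}\Delta(X-X_c)SV$$
and $S=(I+\Delta X)^{-1}$. By (17), $\|\Xi\|_\infty\le4\kappa\alpha\varepsilon\sigma\le2/17$. Therefore $I\le(I-\Xi^*\Xi)^{-1}\le I+1.02\,\Xi^*\Xi$, and
$$J(X)\le\hat J(X,X_c)\le J(X)+1.02\,\|T\|_\infty^2\|\Xi\|_2^2. \tag{20}$$

Take $X=Q_\star$, so that $S$, $C$ and $T$ refer to the optimal controller. Then $\|\Xi\|_2\le\alpha\varepsilon\|(X_c-Q_\star)C\|_2$. Under the strategy $u=X_c\eta$, the deviation from $Q_\star$ is $d=T_dw$. By (6),
$$\big[I+(X_c-Q_\star)S\Delta\big]T_d=(X_c-Q_\star)C .$$
Hence $\|(X_c-Q_\star)C\|_2\le\frac{19}{17}\|T_d\|_2$. Theorem 2 gives $0.4\beta^2\|T_d\|_2^2\le J(X_c)-J_\star$. Since
$$1.02\cdot9\cdot\big(\tfrac{18}{17}\big)^2\big(\tfrac{19}{17}\big)^2/0.4<36,$$
(18) and (20) yield
$$\hat J(Q_\star,X_c)-J_\star\le\theta\big(J(X_c)-J_\star\big).$$

The truncation $Q_\star^{(p)}$ of $Q_\star$ to degree $p$ belongs to $\mathcal X_p$, because $\|Q_\star\|_{\mathcal W}\le2\kappa$. Under the norm bound, $F$, $P$ and $P_c$ are uniformly bounded and the lower right block in (19) is uniformly positive definite. So $\hat J(\cdot,X_c)$ is Lipschitz for $\|\cdot\|_\infty$, with a constant $c$ independent of $X_c$. Put $\delta_p=c\|Q_\star-Q_\star^{(p)}\|_{\mathcal W}$. Then
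$$J(X_{k+1})\le\hat J(X_{k+1},X_k)\le\hat J(Q_\star^{(p)},X_k)\le J_\star+\theta\big(J(X_k)-J_\star\big)+\delta_p ,$$
and the result follows by induction. ∎

The choice $X_0=0$ is allowed, so no search for an initial controller is required.

### 5.2 Certification of a given controller

Theorem 1 does not require (17), and (14) does not require stationarity. It can therefore be applied to a low-order stabilizing $Q$ obtained by any method. Let $R$ be the column of the matrices $R_a$. By the Schur complement, the gap between $J(Q)$ and the best nonlinear cost is at most $\int\operatorname{tr}\Gamma$ whenever (8) holds and
$$\begin{bmatrix}\Gamma&(B^*T-\Psi)^*&0\\ B^*T-\Psi&B^*B&R^*\\ 0&R&\operatorname{diag}(\lambda_aI)\end{bmatrix}>0\qquad\forall\omega .$$
For fixed $\lambda_a$, this is an LMI in $(\Gamma,\Psi,H_a)$. For fixed $\Psi$, it is an LMI in $(\Gamma,\lambda_a,H_a)$. Its coefficients are frequency responses.

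The choice $\Psi=B^*T-\Pi(B^*TC^*)(C^\dagger)^*$ always satisfies the first condition in (8). If $M\ge\mu I$ with $\mu>0$ for this choice, the gap is at most
$$\mu^{-1}\|C^\dagger\|_\infty^2\,\|\Pi(B^*TC^*)\|_2^2 ,$$
which is quadratic in the gradient of the linear design problem.

## 6 Example

This example shows that some bound on the coupling is necessary, and that the test of Theorem 1 can be arbitrarily close to exact. Two decentralized agents are described by
$$y_1=w_1,\qquad y_2=w_2+gu_1,\qquad e=(u_1,\ u_2-\phi w_1),$$
where
$$g(z)=\gamma z^{-1}\frac{1-z^{-1}}2,\qquad\phi(z)=z^{-\ell}\,\frac{1+z^{-1}}2,\qquad\gamma>0,\quad\ell\ge2 .$$
Agent 2 has to reproduce a low-frequency signal known to agent 1, and the coupling passes high frequencies.

**The test.** Take $G_0=0$ and $Q=0$. Then $B=C=S=I$ and $T$ is off-diagonal, so $Q$ is stationary. With $\Psi=T$, $H_1=0$ and $H_2=\Delta$,
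$$M=\operatorname{diag}\big(1-|g|^2/\lambda_2,\ \ 1-\lambda_2|\phi|^2\big).$$
This is positive definite at all frequencies if $\gamma^2<\lambda_2<1$. Hence the zero controller is optimal among all admissible strategies when $\gamma<1$.

**LTI controllers.** The controller $\operatorname{diag}(K_1,K_2)$ has cost
$$\int\big(|K_1|^2+|K_2|^2+|K_2gK_1-\phi|^2\big)\ \ge\ \|\phi\|_2^2+2\int|K_1K_2|\,\big(1-|g\phi|\big).$$
Since $|g\phi|=\gamma|\sin\omega|/2$, zero is the best LTI controller for all $\gamma\le2$.

**A periodic controller.** Let agent 1 multiply its control signal by $(-1)^t$, and let agent 2 do the same with its measurement. This replaces $g(z)$ by $g(-z)=-\gamma z^{\ell-1}\phi(z)$ and leaves the noise white. Choose $K_1=-K_2=\rho q$ with $q=1+z^{-1}+\dots+z^{-(\ell-1)}$. Then $K_2\,g(-z)\,K_1=\rho^2\gamma|q|^2\phi$. Since $\|q\|_2^2=\ell$ and $\|q\phi\|_2^2=\ell-\frac12$, the cost is
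$$\|\phi\|_2^2+2\rho^2\Big[\ell-\gamma\big(\ell-\tfrac12\big)\Big]+O(\rho^4).$$
For $2\ell/(2\ell-1)<\gamma\le2$ and small $\rho$, this strategy is strictly better than every LTI controller.

The test thus accepts every $\gamma<1$, while LTI optimality fails at couplings that tend to $1$ as $\ell\to\infty$. The coupling accepted by Theorem 1 cannot be enlarged by any universal factor greater than one.

## 7 Conclusions

For LQG problems with noisy sensors and a nonsingular control penalty, the optimality of linear controllers extends from stable partially nested plants to an explicit neighbourhood of them. For decentralized networks of finitely many subsystem types, this neighbourhood does not shrink as the network grows. The proof rests on one quadratic constraint per agent, satisfied by every admissible strategy and obtained by composing two volume-preserving maps of the noise. The resulting test uses only frequency responses. In the weakly coupled range, a constrained convex-concave iteration approaches the best cost achievable by any admissible controller with the given information. Multimodel uncertainty, non-Gaussian noise and a necessary and sufficient condition for linear optimality are not covered.
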